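# Convergence sets of parameters for the inconsistent split variational inclusion problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Halpern-Mann method and the regularized method for the split variational inclusion problem depend on a resolvent parameter $\beta$ and a step size $\rho$. We keep both constant, drop the assumption that the problem has a solution, and ask for which pairs $(\beta,\rho)$ the methods converge. Within the usual range of step sizes, these are the pairs for which the underlying mapping has a fixed point, and such pairs form an $F_\sigma$ set. We prove that every $F_\sigma$ set occurs if and only if the linear operator $A$ has rank at least two and one of the two spaces has dimension at least three. In that case smooth convex functions with minimizers suffice, and the least norm of a fixed point can be any lower semicontinuous function of $(\beta,\rho)$ with positive infimum. For affine monotone mappings, every $F_\sigma$ set occurs if and only if $A$ has infinite rank. As applications, we give conditions that exclude this behavior and treat relaxed projections onto three convex sets.

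**MSC:** 47H05; 47J25; 90C25

**Keywords:** split variational inclusion; inconsistent problem; resolvent mapping; step size; $F_\sigma$ set

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. For nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split feasibility problem of Censor and Elfving [1] reads

$$\text{(SFP)}\quad\text{Find }\bar x\in C\text{ with }A\bar x\in Q.$$

In 2002, Byrne [2] proposed the CQ algorithm, which iterates $P_C(I-\rho A^*(I-P_Q)A)$. This algorithm remains meaningful when (SFP) has no solution. Its fixed points are the minimizers of $\operatorname{dist}(Ax,Q)$ over $C$, whatever the step size $\rho$.

In 2011, Moudafi [3] (see also [4]) replaced the two sets by maximal monotone mappings $B_1$ on $H_1$ and $B_2$ on $H_2$:

$$\text{(SFVIP)}\quad\text{Find }\bar x\in H_1\text{ with }0\in B_1\bar x\text{ and }0\in B_2(A\bar x).$$

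When $B_1=\partial f$ and $B_2=\partial g$ for proper lower semicontinuous convex functions $f$ and $g$, this is the split optimization problem (SFOP). Write $J^B_\beta:=(I+\beta B)^{-1}$. For $\theta=(\beta,\rho)$ in $\mathbb P:=(0,\infty)^2$, the counterpart of Byrne's mapping is

$$T_\theta:=J_\beta^{B_1}\bigl(I-\rho A^*(I-J_\beta^{B_2})A\bigr).$$

In 2013, Chuang [5] proved strong convergence of a Halpern-Mann method and of a regularized method for (SFVIP). With constant parameters, they are

$$x_{n+1}=a_nu+b_nx_n+c_nT_\theta x_n,\tag{1.1}$$

$$x_{n+1}=J_\beta^{B_1}\bigl[(1-a_n\rho)x_n-\rho A^*(I-J_\beta^{B_2})Ax_n\bigr].\tag{1.2}$$

He assumed that the solution set $\Omega$ of (SFVIP) is nonempty, and showed in [5, Lemma 3.1] that then $\operatorname{Fix}(T_\theta)=\Omega$ for every $\theta$. With inexact data $\Omega$ may be empty although $T_\theta$ has fixed points. We therefore put

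$$E:=\{\theta\in\mathbb P:\operatorname{Fix}(T_\theta)\ne\emptyset\},\qquad \mu(\theta):=\operatorname{dist}\bigl(0,\operatorname{Fix}(T_\theta)\bigr)\in[0,\infty].$$

For the step sizes allowed in [5], both methods converge if $\theta\in E$ and are unbounded otherwise (Theorem 3.1). We call $E$ the *convergence set*. For (SFP) it is either empty or all of $\mathbb P$. *Which sets are convergence sets of (SFVIP)?*

Earlier work on inconsistent problems mostly fixes the parameters or studies approximate fixed points. Bauschke, Combettes and Reich [6] analyzed the composition of two resolvents with a given parameter, and Combettes [7] used resolvent compositions to relax inconsistent split problems. A composition of firmly nonexpansive mappings has approximate fixed points whenever each factor does [8, 9]. Boundedness of products of relaxed projections has recently been studied in [10, 11].

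The closest results known to us concern three relaxed projections. Baillon, Combettes and Cominetti [12] gave planar examples in which fixed points exist only for an interval of relaxation parameters. Cominetti, Roshchina and Williamson [13] showed that the fixed points can oscillate as the parameter tends to zero. We know of no earlier description of all possible sets of parameters.

In this paper we show that $E$ is always an $F_\sigma$ set, that is, a countable union of closed sets. We then determine exactly when there is no other restriction.

- Every $F_\sigma$ subset of $\mathbb P$ is a convergence set if and only if $\operatorname{rank}A\ge2$ and $\max\{\dim H_1,\dim H_2\}\ge3$. In that case $\mu$ can be any lower semicontinuous function with positive infimum, already for (SFOP) with smooth functions that attain their minima (Theorems 3.2 and 3.3).
- Every $F_\sigma$ subset of $\mathbb P$ is the convergence set of a pair of affine mappings if and only if $A$ has infinite rank. Convex quadratic functions then suffice (Theorem 4.1).

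For example, take $A=I$ on $\mathbb R^3$ and admissible step sizes. There is a smooth instance of (SFOP) on which the methods converge exactly when $\beta$ and $\rho$ are both rational. There is another on which they fail for a single prescribed pair. There is none on which they converge exactly when $\rho$ is irrational. Section 5 gives conditions that force $E=\mathbb P$ and a result on three relaxed projections. The parameters $\beta$ and $\rho$ are constant along each iteration throughout the paper.

## 2 Preliminaries

From now on $A:H_1\to H_2$ is bounded and linear, and $B_1,B_2$ are maximal monotone. Standard facts on monotone mappings can be found in [14]. Put

$$D_\theta:=\frac\rho\beta A^*(I-J_\beta^{B_2})A,\qquad M_\theta:=B_1+D_\theta.$$

Since $D_\theta$ is monotone and Lipschitz continuous, $M_\theta$ is maximal monotone. As $T_\theta=J_\beta^{B_1}(I-\beta D_\theta)$, we have

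$$x\in\operatorname{Fix}(T_\theta)\iff0\in M_\theta x\iff\exists p\in H_2:\ -\rho A^*p\in B_1x,\ \ p\in B_2(Ax-\beta p).\tag{2.1}$$

In particular, $\operatorname{Fix}(T_\theta)$ is closed and convex. For (SFOP),

$$\operatorname{Fix}(T_\theta)=\arg\min\,(f+\rho\,g_\beta\circ A),\qquad g_\beta(z):=\min_{y}\Bigl\{g(y)+\frac{\|z-y\|^2}{2\beta}\Bigr\}.\tag{2.2}$$

The resolvent identity gives, for every maximal monotone $B$,

$$\|J^B_\beta z-J^B_{\beta'}z\|\le|1-\beta'/\beta|\,\|z-J^B_\beta z\|.\tag{2.3}$$

We call (1.1) or (1.2) *admissible* if $a_n\in(0,1)$, $a_n\to0$, $\sum a_n=\infty$, and in addition:

- for (1.1): $\rho<2/(\|A\|^2+1)$, $b_n,c_n\ge0$, $a_n+b_n+c_n=1$ and $\liminf b_nc_n>0$;
- for (1.2): $\rho<2/(\|A\|^2+2)$.

**Lemma 2.1** ([5, Lemmas 2.6 and 3.1, Corollary 3.1, Theorem 4.1]) *The mapping $T_\theta$ is nonexpansive if $\rho\|A\|^2<2$. If $\Omega\neq\emptyset$, then $\operatorname{Fix}(T_\theta)=\Omega$ for every $\theta\in\mathbb P$, every admissible sequence (1.1) converges strongly to $P_\Omega u$, and every admissible sequence (1.2) converges strongly to $P_\Omega0$.*

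**Lemma 2.2** *A subset $S$ of a metric space is $F_\sigma$ if and only if $S=\{m<\infty\}$ for a lower semicontinuous function $m$ with values in $[1,\infty]$.*

*Proof* The sets $\{m\le j\}$ are closed. Conversely, if $S$ is the union of closed sets $K_1\subseteq K_2\subseteq\cdots$, let $m(x):=\inf\{j:x\in K_j\}$. □

**Lemma 2.3** *Let $r\in\mathbb N\cup\{\infty\}$ and $\operatorname{rank}A\ge r$. There are orthonormal systems $\{e_k\}\subseteq H_1$ and $\{v_k\}\subseteq\overline{\operatorname{ran}}\,A$ of size $r$, and numbers $\sigma_k\in(0,\|A\|]$, such that $\langle Ax,v_k\rangle=\sigma_k\langle x,e_k\rangle$ for all $x$ and $k$.*

*Proof* For finite rank, use the singular value decomposition. Otherwise choose inductively a unit vector $v_k\in\overline{\operatorname{ran}}\,A$ orthogonal to $v_j$ and $AA^*v_j$ for all $j<k$. The vectors $A^*v_k$ are nonzero and mutually orthogonal, and we write them as $\sigma_ke_k$. □

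The next two lemmas are standard recession arguments. The first is of Brézis-Haraux type [15].

**Lemma 2.4** *Let $\dim H_1<\infty$ and $(\beta,\rho)\in\mathbb P\setminus E$. Then there is a unit vector $e\in H_1$ such that*

$$\langle w,e\rangle+\rho\langle q,Ae\rangle\le0\quad\text{for all }w\in\operatorname{ran}B_1,\ q\in\operatorname{ran}B_2.$$

*Proof* For $\varepsilon>0$, let $x_\varepsilon$ be the zero of $M_\theta+\varepsilon I$. A cluster point of $x_\varepsilon$ as $\varepsilon\to0$ would be a zero of $M_\theta$, so $\|x_\varepsilon\|\to\infty$. Let $e$ be a cluster point of $x_\varepsilon/\|x_\varepsilon\|$.

There is $p_\varepsilon$ with $-\varepsilon x_\varepsilon-\rho A^*p_\varepsilon\in B_1x_\varepsilon$ and $p_\varepsilon\in B_2(Ax_\varepsilon-\beta p_\varepsilon)$. Take $w\in B_1x$ and $q\in B_2y$. Adding the monotonicity inequality for $B_1$ to $\rho$ times that for $B_2$, we get

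$$\begin{aligned}\langle w+\rho A^*q,x_\varepsilon-x\rangle&\le-\varepsilon\langle x_\varepsilon,x_\varepsilon-x\rangle+\rho\langle p_\varepsilon-q,Ax-y-\beta p_\varepsilon\rangle\\&\le\frac\varepsilon4\|x\|^2+\frac\rho{4\beta}\|Ax-y-\beta q\|^2.\end{aligned}$$

Divide by $\|x_\varepsilon\|$ and pass to the limit. □

**Lemma 2.5** *Let $B$ be maximal monotone, and suppose that $\langle w',e\rangle\le0$ for all $w'\in\operatorname{ran}B$. If $w\in Bx$ and $\langle w,e\rangle=0$, then $w\in B(x+te)$ for all $t\ge0$.*

*Proof* For $w'\in Bx'$, we have $\langle w-w',x+te-x'\rangle=\langle w-w',x-x'\rangle-t\langle w',e\rangle\ge0$. Now use maximality. □

## 3 Convergence sets for (SFVIP)

We first justify the name of $E$. The proof uses a translation by the dual solution, as in [6], and Edelstein's asymptotic center [16].

**Theorem 3.1** *Let $A$, $B_1$ and $B_2$ be as in Section 2, with $\Omega$ possibly empty.*

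(i) *If $\theta\in E$, then every admissible sequence (1.1) converges strongly to $P_{\operatorname{Fix}(T_\theta)}u$, and every admissible sequence (1.2) converges strongly to $P_{\operatorname{Fix}(T_\theta)}0$, which has norm $\mu(\theta)$.*

(ii) *If $\theta\notin E$, then every admissible sequence (1.1) or (1.2) is unbounded.*

(iii) *The function $\mu$ is lower semicontinuous, and $E$ is an $F_\sigma$ set.*

*Proof* (i) Let $x$ and $p$ satisfy (2.1). Define

$$\tilde B_1:=B_1+\rho A^*p,\qquad\tilde B_2:=B_2(\,\cdot-\beta p)-p.$$

Then $x$ solves (SFVIP) for $\tilde B_1,\tilde B_2$. Moreover,

$$J_\beta^{\tilde B_1}=J_\beta^{B_1}(\,\cdot-\beta\rho A^*p),\qquad J_\beta^{\tilde B_2}=J_\beta^{B_2}+\beta p.$$

The two translations cancel in $T_\theta$ and in (1.2). Hence (i) follows from Lemma 2.1 applied to $\tilde B_1,\tilde B_2$.

(ii) Suppose that $\{x_n\}$ is bounded. In both cases

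$$x_{n+1}=(1-c_n)x_n+c_nT_\theta x_n+r_n,$$

where $r_n\to0$ and $c:=\liminf c_n>0$ (take $c_n=1$ for (1.2)). Let $R(z):=\limsup\|x_n-z\|$. By nonexpansiveness,

$$\|x_{n+1}-T_\theta z\|\le(1-c_n)\|x_n-T_\theta z\|+c_n\|x_n-z\|+\|r_n\|.$$

If $R(T_\theta z)>R(z)$, this yields $R(T_\theta z)\le(1-c)R(T_\theta z)+cR(z)$, which is absurd. So $R(T_\theta z)\le R(z)$ for all $z$. The continuous strongly convex function $R^2$ has a unique minimizer, and this point must be fixed by $T_\theta$. Hence $\theta\in E$.

(iii) Let $\theta_n\to\theta$ in $\mathbb P$ and $\mu(\theta_n)\le r<\infty$. Choose $z_n\in\operatorname{Fix}(T_{\theta_n})$ with $\|z_n\|\le r$. We may assume that $z_n\rightharpoonup z$. By (2.1) and (2.3),

$$M_\theta z_n\ni D_\theta z_n-D_{\theta_n}z_n\to0.$$

Maximal monotonicity gives $0\in M_\theta z$, so $\mu(\theta)\le\|z\|\le r$. Finally, $E=\bigcup_j\{\mu\le j\}$. □

Projections of closed convex sets are well known to be badly behaved along their boundaries; see [17] for related examples involving subdifferentials. We need the following smooth and exact form of this phenomenon.

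**Lemma 3.1** *Let $\tau:\mathbb R^d\to[0,\infty]$ be lower semicontinuous. There is a convex $C^\infty$ function $F:\mathbb R\times\mathbb R^d\to\mathbb R$ with Lipschitz gradient such that, for every $w\in\mathbb R^d$:*

(i) *$F(t,w)\ge\frac12|w|^2$, with equality if and only if $t\ge\tau(w)$;*

(ii) *$F(t,w)\to\frac12|w|^2$ as $t\to\infty$.*

*Proof* For each ball with rational center and radius, fix a smooth function $\chi$ with $0\le\chi\le1$ that equals $1$ on the ball and is supported in the concentric ball of twice the radius. Let $\phi_1,\phi_2,\dots$ enumerate the functions $q\chi$ with $q\ge0$ rational and $q\chi\le\tau$. By lower semicontinuity, $\sup_j\phi_j=\tau$.

Let $\Theta:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$, and let $\Theta''$ be a smooth probability density that is supported in $[0,1]$ and positive on $(0,1)$. Then $0\le\Theta'\le1$, and $\Theta>0$ on $(0,\infty)$. Put

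$$h_j(t,w):=\Theta(\phi_j(w)-t).$$

We have $0\le h_j\le\|\phi_j\|_\infty+\max\{-t,0\}$, and every derivative of $h_j$ of positive order is bounded. Choose $\varepsilon_j>0$ such that

$$\varepsilon_j\Bigl(1+\|\phi_j\|_\infty+\|D^2\phi_j\|_\infty+\sum_{k=1}^{j+1}\|D^kh_j\|_\infty\Bigr)\le2^{-j},$$

and define

$$F(t,w):=\tfrac12|w|^2+\sum_{j=1}^\infty\varepsilon_jh_j(t,w).$$

Then $F$ is of class $C^\infty$ and has bounded Hessian. The second derivative of $h_j$ in the direction $(s,v)$ is

$$\Theta''\cdot(\langle\nabla\phi_j,v\rangle-s)^2+\Theta'\cdot D^2\phi_j(v,v)\ge-\|D^2\phi_j\|_\infty|v|^2.$$

Since $\sum\varepsilon_j\|D^2\phi_j\|_\infty\le1$, the function $F$ is convex. The series vanishes exactly when $t\ge\phi_j(w)$ for all $j$, which proves (i). Dominated convergence gives (ii). □

**Theorem 3.2** *Suppose that $\operatorname{rank}A\ge2$ and $\max\{\dim H_1,\dim H_2\}\ge3$. Let $m:\mathbb P\to(0,\infty]$ be lower semicontinuous with $\inf m>0$. Then there are convex $C^\infty$ functions $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$, with Lipschitz gradients and attaining their minima, such that $\mu=m$ for $B_1=\nabla f$ and $B_2=\nabla g$.*

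*Proof* We distinguish two cases.

Case 1: $\dim H_1\ge3$. Take $e_k,v_k,\sigma_k$ for $k=1,2$ from Lemma 2.3, and a unit vector $e_0$ orthogonal to $e_1$ and $e_2$. Write

$$t:=\langle x,e_0\rangle,\qquad w_k:=\sigma_k\langle x,e_k\rangle=\langle Ax,v_k\rangle.$$

Choose $c>0$ with $c(\sigma_1^{-2}+\sigma_2^{-2})^{1/2}\le\inf m$. Define $\omega:\mathbb P\to(0,c)^2$ by

$$\omega_k(\theta):=\frac{c\rho}{\rho+\beta+k},\qquad k=1,2.$$

We have $c/\omega_2-c/\omega_1=1/\rho$ and $c/\omega_1=1+(\beta+1)/\rho$. Thus $\omega$ is a homeomorphism onto an open set $U\subseteq\mathbb R^2$, and $0\notin U$. Put $\tau:=0$ outside $U$ and

$$\tau(\omega(\theta)):=\Bigl(m(\theta)^2-\sum_{k=1}^2\frac{\omega_k(\theta)^2}{\sigma_k^2}\Bigr)^{1/2}.$$

Since $U$ is open and $\tau\ge0$, the function $\tau$ is lower semicontinuous on $\mathbb R^2$. Take $F$ from Lemma 3.1 and set

$$f(x):=F(t,w_1,w_2),\qquad g(y):=\sum_{k=1}^2\frac{(\langle y,v_k\rangle-c)^2}{2k}.$$

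Both functions attain their minimum value $0$; for $f$, this is because $\tau(0)=0$. By Lemma 3.1(i),

$$f(x)+\rho g_\beta(Ax)=F(t,w)+\rho\sum_{k=1}^2\frac{(w_k-c)^2}{2(k+\beta)}\ge\frac12|w|^2+\rho\sum_{k=1}^2\frac{(w_k-c)^2}{2(k+\beta)},$$

with equality exactly when $t\ge\tau(w)$. The right side has the unique minimizer $w=\omega(\theta)$. By Lemma 3.1(ii), both sides have the same infimum. Hence (2.2) gives

$$\operatorname{Fix}(T_\theta)=\{x\in H_1:w=\omega(\theta),\ t\ge\tau(\omega(\theta))\}.$$

The distance from $0$ to this set is $m(\theta)$. In particular, the set is empty exactly when $m(\theta)=\infty$.

Case 2: $\dim H_1=2$. Then $\operatorname{rank}A=2$ and $\dim H_2\ge3$. Take $e_k,v_k,\sigma_k$ for $k=0,1$ from Lemma 2.3, and a unit vector $v_2$ orthogonal to $\operatorname{ran}A$. Write $\xi_k:=\sigma_k\langle x,e_k\rangle$ and $y_k:=\langle y,v_k\rangle$. Choose $0<c\le\sigma_1\inf m$ and define

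$$\omega(\theta):=\Bigl(\frac c{1+\beta+\rho},\frac c{1+\beta}\Bigr),\qquad\zeta(\theta):=\frac{c(1+\beta)}{1+\beta+\rho}.$$

Again $\omega$ is a homeomorphism onto an open set $U$ with $0\notin U$. Put $\tau:=0$ outside $U$ and

$$\tau(\omega(\theta)):=\sigma_0\bigl(m(\theta)^2-\zeta(\theta)^2/\sigma_1^2\bigr)^{1/2}.$$

Take $F$ from Lemma 3.1 and set

$$f(x):=\tfrac12(\xi_1-c)^2,\qquad g(y):=F(y_0,y_1,y_2+c).$$

Both functions attain their minima. By (2.2), $x$ is a fixed point exactly when, for some $y$, the pair $(x,y)$ minimizes

$$\Phi_\theta(x,y):=f(x)+\rho g(y)+\frac\rho{2\beta}\|Ax-y\|^2.\tag{3.1}$$

Here

$$\Phi_\theta(x,y)\ge\frac12(\xi_1-c)^2+\frac\rho2\bigl(y_1^2+(y_2+c)^2\bigr)+\frac\rho{2\beta}\bigl((\xi_1-y_1)^2+y_2^2\bigr).$$

Equality holds exactly when $y\in\operatorname{span}\{v_0,v_1,v_2\}$ and $\xi_0=y_0\ge\tau(y_1,y_2+c)$. Letting $\xi_0=y_0\to\infty$, we see that both sides have the same infimum. As a function of $(\xi_1,y_1,y_2)$, the right side has a unique minimizer, given by $\xi_1=\zeta(\theta)$ and $(y_1,y_2+c)=\omega(\theta)$. Therefore

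$$\operatorname{Fix}(T_\theta)=\{x\in H_1:\xi_1=\zeta(\theta),\ \xi_0\ge\tau(\omega(\theta))\},$$

and again $\mu(\theta)=m(\theta)$. □

**Remark 3.1** The condition $\inf m>0$ cannot simply be omitted. Since $B_10$ is convex, (2.1) shows that $\{\rho:\mu(\beta,\rho)=0\}$ is an interval for each $\beta$.

For all remaining operators $A$, convergence sets have additional structure.

**Lemma 3.2** *Let $B_1$ and $B_2$ be arbitrary maximal monotone mappings.*

(i) *If $\operatorname{rank}A\le1$, then $E$ has no isolated points.*

(ii) *Let $\dim H_1=\dim H_2=2$ and let $A$ be invertible. If $(\beta_1,\rho_1),(\beta_2,\rho_2)\in E$ and $\rho_1<\rho_2$, then $E$ contains a pair $(\beta,\rho)$ with*

$$\rho_1\le\rho\le\rho_2,\qquad\beta\ge\max\{\beta_1,\beta_2\},\qquad\frac\beta\rho\ge\max\Bigl\{\frac{\beta_1}{\rho_1},\frac{\beta_2}{\rho_2}\Bigr\}.\tag{3.2}$$

*Proof* (i) Write $A=\langle\cdot,a\rangle b$, and let $x$ be a fixed point for $(\beta_0,\rho_0)$. Then $D_\theta x=\rho h(\beta)a$, where

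$$h(\beta):=\beta^{-1}\langle Ax-J_\beta^{B_2}Ax,b\rangle$$

is continuous by (2.3). So $x$ is a fixed point whenever $\rho h(\beta)=\rho_0h(\beta_0)$. If $h(\beta_0)=0$, this holds on the whole line $\beta=\beta_0$. Otherwise it holds on the arc $\rho=\rho_0h(\beta_0)/h(\beta)$ with $\beta$ near $\beta_0$.

(ii) By (2.1), we may replace $B_1$ by $(A^*)^{-1}B_1A^{-1}$ and assume that $A=I$ on $\mathbb R^2$. For $k=1,2$, choose $x_k,y_k,p_k$ with

$$-\rho_kp_k\in B_1x_k,\qquad p_k\in B_2y_k,\qquad x_k-y_k=\beta_kp_k.$$

If $E$ contains the strip $\rho_1<\rho<\rho_2$, then (3.2) is satisfied by taking $\beta$ large. So assume that some $(\beta',\rho')$ in this strip is not in $E$. In particular $\Omega=\emptyset$, and hence $p_1,p_2\ne0$.

Take $e$ from Lemma 2.4 for $(\beta',\rho')$, and put $\lambda_k:=\langle p_k,e\rangle$. That lemma gives

$$(\rho'-\rho_1)\lambda_1\le0,\qquad(\rho'-\rho_2)\lambda_2\le0,\qquad-\rho_1\lambda_1+\rho'\lambda_2\le0.$$

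Thus $\lambda_1=\lambda_2=0$. Applying the same inequality once more, we see that $\langle\cdot,e\rangle\le0$ on both $\operatorname{ran}B_1$ and $\operatorname{ran}B_2$. By Lemma 2.5,

$$-\rho_kp_k\in B_1(x_k+te),\qquad p_k\in B_2(y_k+te)\qquad(t\ge0).\tag{3.3}$$

Write $p_k=\pi_k\nu$, where $\nu$ is a unit vector orthogonal to $e$ and $\pi_1>0$. Put $\xi_k:=\langle x_k,\nu\rangle$ and $\eta_k:=\langle y_k,\nu\rangle$. Then $\xi_k-\eta_k=\beta_k\pi_k$, and monotonicity gives

$$(\xi_1-\xi_2)(\rho_1\pi_1-\rho_2\pi_2)\le0,\qquad(\eta_1-\eta_2)(\pi_1-\pi_2)\ge0.\tag{3.4}$$

If $\pi_2<0$, then $\xi_1\le\xi_2$ and $\eta_1\ge\eta_2$, whence $0<\beta_1\pi_1\le\beta_2\pi_2<0$. So $\pi_2>0$.

By (3.4), some index $i$ both maximizes $\xi_k$ and minimizes $\rho_k\pi_k$, and some index $j$ minimizes both $\eta_k$ and $\pi_k$. Define

$$\beta:=\frac{\xi_i-\eta_j}{\pi_j},\qquad\rho:=\frac{\rho_i\pi_i}{\pi_j}.$$

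We have $\rho_i\le\rho\le\rho_j$ and $\xi_i-\eta_j\ge\beta_k\pi_k$ for $k=1,2$, so (3.2) holds. Choose $t,t'\ge0$ such that $x:=x_i+te$ and $y:=y_j+t'e$ have the same component along $e$. Then $x-y=\beta p_j$. By (3.3), $-\rho p_j\in B_1x$ and $p_j\in B_2y$. Hence $(\beta,\rho)\in E$. □

**Theorem 3.3** *For a bounded linear operator $A:H_1\to H_2$, the following are equivalent.*

(i) *$\operatorname{rank}A\ge2$ and $\max\{\dim H_1,\dim H_2\}\ge3$.*

(ii) *Every $F_\sigma$ subset of $\mathbb P$ is the convergence set of an instance of (SFOP) with convex $C^\infty$ functions that attain their minima.*

(iii) *Every $F_\sigma$ subset of $\mathbb P$ is the convergence set of an instance of (SFVIP).*

(iv) *For some $r>0$, the set $\{(1,r),(2,4r)\}$ is the convergence set of an instance of (SFVIP).*

*Proof* Theorem 3.2 and Lemma 2.2 show that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

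If (i) fails, then $A$ falls under one of the two parts of Lemma 3.2. The set in (iv) has isolated points, and neither of its points satisfies both $\beta\ge2$ and $\beta/\rho\ge1/r$. So (iv) fails. □

**Remark 3.2** When (i) fails, Lemma 3.2 gives necessary conditions only. We do not list all convergence sets in those cases. Example 5.1 shows that they can still be very irregular.

## 4 Convergence sets for affine (SFVIP)

We call a mapping *affine* if its graph is an affine subspace. Such mappings arise in linear inverse problems, where $A$ is often compact and of infinite rank.

**Lemma 4.1** *Let $\{(\alpha_k,\gamma_k)\}$ be a dense sequence in $[1,2]^2$, and put*

$$r_k(\beta,\rho):=\frac\rho{\rho+\alpha_k\beta+\gamma_k}.$$

*For each compact set $K\subseteq\mathbb P$, the linear span of $\{r_k\}$ is dense in $C(K)$.*

*Proof* The functions $\xi=\beta/\rho$ and $\eta=1/\rho$ separate the points of $\mathbb P$. Let a finite signed measure $\nu$ on $K$ annihilate every $r_k$. The function

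$$(\alpha,\gamma)\mapsto\int_K\frac{d\nu}{1+\alpha\xi+\gamma\eta}$$

is real analytic on a connected neighborhood of $[0,\infty)^2$. It vanishes on $[1,2]^2$, and therefore vanishes identically. Its Taylor coefficients at the origin are nonzero multiples of the moments $\int\xi^i\eta^j\,d\nu$. By the Stone-Weierstrass theorem, $\nu=0$. The Hahn-Banach theorem finishes the proof. □

**Theorem 4.1** *For a bounded linear operator $A:H_1\to H_2$, the following are equivalent.*

(i) *$A$ has infinite rank.*

(ii) *For every $F_\sigma$ set $S\subseteq\mathbb P$, there are continuous convex quadratic functions $f$ and $g$ with $E=S$ for $B_1=\nabla f$ and $B_2=\nabla g$. Moreover, $f$ has a minimizer, $g$ has a minimizer in $\operatorname{ran}A$, and each $T_\theta$ has at most one fixed point.*

(iii) *There are affine maximal monotone mappings $B_1,B_2$ for which both $E$ and $\mathbb P\setminus E$ have positive Lebesgue measure.*

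*Proof* (i)⇒(ii). Take $m$ from Lemma 2.2 with $S=\{m<\infty\}$. By Baire's theorem on semicontinuous functions, there are continuous functions $0=m_0\le m_1\le\cdots$ converging pointwise to $m$. Put $\phi_j:=(m_j-m_{j-1})^{1/2}$, so that $\sum\phi_j^2=m$.

By Lemma 4.1, there are finite sums $h_j=\sum_k\lambda_{jk}r_k$ with $|h_j-\phi_j|\le2^{-j}$ on $[1/j,j]^2$. Each $\theta$ belongs to all but finitely many of these squares. Hence

$$\theta\in S\iff\sum_jh_j(\theta)^2<\infty.\tag{4.1}$$

Apply Lemma 2.3 with $r=\infty$, and split the resulting system in $H_1$ into two infinite sequences $\{e_k\}$ and $\{e_j'\}$. Let $v_k$ and $\sigma_k$ correspond to $e_k$. Write $x_k:=\langle x,e_k\rangle$ and $s_j:=\langle x,e_j'\rangle$, and let $x^\perp$ be the component of $x$ orthogonal to both sequences. Define

$$\ell_j(x):=\sum_k2^k\lambda_{jk}x_k,\qquad\varepsilon_j:=2^{-j}(1+\|\ell_j\|)^{-2},$$

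and

$$\begin{aligned}f(x)&:=\frac12\sum_k\alpha_k\sigma_k^2x_k^2+\frac12\sum_j\varepsilon_j\bigl(s_j-\ell_j(x)\bigr)^2+\frac12\|x^\perp\|^2,\\ g(y)&:=\frac12\sum_k\frac{\alpha_k}{\gamma_k}\bigl(\langle y,v_k\rangle-2^{-k}\sigma_k\bigr)^2.\end{aligned}$$

These are nonnegative continuous quadratic functions. They vanish at $0$ and at $A(\sum2^{-k}e_k)$, respectively. Computing $g_\beta$ coordinatewise, we get

$$f(x)+\rho g_\beta(Ax)=\sum_kq_k(x_k)+\frac12\sum_j\varepsilon_j\bigl(s_j-\ell_j(x)\bigr)^2+\frac12\|x^\perp\|^2,\tag{4.2}$$

where

$$q_k(t):=\frac{\alpha_k\sigma_k^2}2\Bigl(t^2+\frac{\rho(t-2^{-k})^2}{\alpha_k\beta+\gamma_k}\Bigr).$$

The unique minimizer of $q_k$ is $2^{-k}r_k(\theta)$. Put $x^\theta:=\sum_k2^{-k}r_k(\theta)e_k$, so that $\ell_j(x^\theta)=h_j(\theta)$.

At the point $x^\theta+\sum_{j\le N}h_j(\theta)e_j'$, the value of (4.2) exceeds $\sum_k\min q_k$ by at most $2^{-N}\|x^\theta\|^2$. Hence the infimum of (4.2) is $\sum_k\min q_k$. It is attained at $x$ exactly when

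$$x_k=2^{-k}r_k(\theta)\ \text{ for all }k,\qquad s_j=h_j(\theta)\ \text{ for all }j,\qquad x^\perp=0.$$

There is at most one such point, and by (4.1) there is one exactly when $\theta\in S$. Now (2.2) gives (ii).

(ii)⇒(iii). Take $S=[1,2]^2$.

(iii)⇒(i). Suppose that $W:=\operatorname{ran}A^*$ is finite dimensional and that $B_1,B_2$ are affine. The set

$$G:=\{(P_Wx,w):w\in B_1x\cap W\}$$

is either empty or an affine subspace of $W\times W$. Since $A=AP_W$, (2.1) shows that $\theta\in E$ exactly when

$$w+D_\theta z=0\quad\text{for some }(z,w)\in G.\tag{4.3}$$

Fix $p_0\in B_2y_0$, and let $L$ be the linear maximal monotone mapping whose graph is that of $B_2$ translated by $-(y_0,p_0)$. With $R:=J_1^L$, Minty's theorem shows that $R+\beta(I-R)$ is invertible and that

$$J_\beta^{B_2}y=y_0+R\bigl(R+\beta(I-R)\bigr)^{-1}(y-y_0-\beta p_0).$$

So if $G\neq\emptyset$, then (4.3) is a finite linear system whose coefficients are real analytic in $\theta\in\mathbb P$. The ranks of its matrix and of its augmented matrix are constant outside the zero sets of two nonzero analytic functions. These zero sets have measure zero. Therefore $E$ or $\mathbb P\setminus E$ has measure zero, and (iii) fails. □

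## 5 Applications: (SFOP), (SFP) and relaxed projections

The first result shows that the examples of Theorem 3.2 cannot be improved in two natural ways in finite dimensions. Their fixed points cannot be unique, and the functions cannot be real analytic, unless $E=\mathbb P$. Theorem 4.1 shows that both improvements are possible when $A$ has infinite rank.

**Theorem 5.1** *Each of the following conditions implies $E=\mathbb P$.*

(i) *$\dim H_1<\infty$, both $B_1$ and $B_2$ have zeros, and $\operatorname{Fix}(T_\theta)$ is nonempty and bounded for some $\theta$.*

(ii) *$H_1$ and $H_2$ are finite dimensional, and $B_1=\nabla f$, $B_2=\nabla g$ for real analytic convex functions $f,g$ that attain their minima.*

*Proof* (i) Suppose that $E\ne\mathbb P$, and take $e$ from Lemma 2.4. Both ranges contain $0$, so $\langle\cdot,e\rangle\le0$ on $\operatorname{ran}B_1$ and $\langle\cdot,Ae\rangle\le0$ on $\operatorname{ran}B_2$. If $x$ and $p$ satisfy (2.1) for the given $\theta$, these two inequalities force $\langle p,Ae\rangle=0$. By Lemma 2.5, $x+te\in\operatorname{Fix}(T_\theta)$ for all $t\ge0$. This contradicts boundedness.

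(ii) Let $(d,d')$ be a direction of recession of the function $\Phi_\theta$ in (3.1). Each of its three terms is bounded below, so $(d,d')$ is a direction of recession of each. In particular, $Ad=d'$.

The function $f$ is constant on the ray with direction $d$ starting at a minimizer. By analyticity it is constant on the whole line, and by convexity on every parallel line. The same holds for $g$ and $d'$. Thus $\Phi_\theta$ is constant along each of its directions of recession. A closed proper convex function on a Euclidean space with this property attains its minimum [18, Theorem 27.1(b)]. □

For (SFP), both $f$ and $g$ are indicator functions, and $E$ is $\emptyset$ or $\mathbb P$. Replacing only one of them by a smooth function destroys this property, even in the plane.

**Example 5.1** Let $S\subseteq(0,\infty)$ be an $F_\sigma$ set. By Lemma 2.2, there is a lower semicontinuous $\tau:\mathbb R\to[1,\infty]$ that is finite exactly on $\{0\}\cup\{s/(1+s):s\in S\}$. Let $A=I$ on $\mathbb R^2$, let $f=F$ be given by Lemma 3.1, and let $g$ be the indicator function of the line $\mathbb R\times\{1\}$. Then

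$$f(t,w)+\rho g_\beta(t,w)=F(t,w)+\frac\rho{2\beta}(w-1)^2.$$

This function has a minimizer exactly when $\tau(\rho/(\rho+\beta))<\infty$. Hence $E=\{(\beta,\rho):\rho/\beta\in S\}$.

A third set has the same effect on a feasibility problem. The configuration below follows [12, 13], while the conclusion replaces the intervals of [12] by arbitrary $F_\sigma$ sets.

**Theorem 5.2** *Let $S\subseteq(0,1]$ be an $F_\sigma$ set. There are two parallel lines $C_1,C_2$ and a nonempty closed convex set $C_3$ in $\mathbb R^3$ with the following property. For $\lambda\in(0,1]$ and $R_i:=(1-\lambda)I+\lambda P_{C_i}$, the mapping $R_3R_2R_1$ has a fixed point if and only if $\lambda\in S$.*

*Proof* Write points as $x=(t,\bar x)\in\mathbb R\times\mathbb R^2$. Put $a:=(0,-1)$, $b:=(1,-1)$, $C_1:=\mathbb R\times\{a\}$ and $C_2:=\mathbb R\times\{b\}$. Let $K:=\{(w,h):h\ge w^2/2\}$ and

$$c_\lambda:=\frac{(1-\lambda)a+b}{2-\lambda}=\Bigl(\frac1{2-\lambda},-1\Bigr).$$

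Then $P_Kc_\lambda=(w_\lambda,w_\lambda^2/2)$, where $2w_\lambda+w_\lambda^3/2=1/(2-\lambda)$. The map $\lambda\mapsto w_\lambda$ is continuous and strictly increasing, so $\{w_\lambda:\lambda\in S\}$ is an $F_\sigma$ set. Choose $\tau$ by Lemma 2.2 to be finite exactly on this set. Take $F$ from Lemma 3.1, and let $C_3:=\{(t,w,h):h\ge F(t,w)\}$.

The set $K':=\{\bar q:q\in C_3\}$ is dense in $K$, and it contains $P_Kc_\lambda$ exactly when $\lambda\in S$.

A point $x$ is fixed exactly when $x=(1-\lambda)v+\lambda q$, where $v=R_2R_1x$ and $q=P_{C_3}v$. Since $R_1$ and $R_2$ preserve the first coordinate, $x$, $v$ and $q$ must have the same first coordinate. For such points, $q=P_{C_3}v$ means that $q\in C_3$ and $\bar q=P_K\bar v$. The remaining equations are

$$\bar v=(1-\lambda)^2\bar x+\lambda(2-\lambda)c_\lambda,\qquad\bar x=(1-\lambda)\bar v+\lambda\bar q.$$

For a given $\bar q$ they have a unique solution, and it satisfies

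$$\bar v-\bar q=\frac{2-\lambda}{3-3\lambda+\lambda^2}\,(c_\lambda-\bar q).$$

The factor is positive, so $\bar q=P_K\bar v$ is equivalent to $\bar q=P_Kc_\lambda$. Consequently a fixed point exists exactly when $P_Kc_\lambda\in K'$, that is, when $\lambda\in S$. □
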